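\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\liml}{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\slope}{sl}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Limit laws for the estimation of deformations]
{Exact rate and limit laws of the Robbins-Monro estimator of a parametric deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
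Fraysse, Lescornel and Loubes proved that their recursive estimator of a deformation parameter satisfies $\sqrt n(\wh\theta_n-\theta)\to0$ in law. We replace this degenerate statement by exact limit theorems, for a parameter of any dimension. Firstly, for square summable steps, the correctly normalized error converges almost surely and in quadratic mean. Under sharp non-degeneracy conditions, the limit has no atom other than the one caused by reaching $\theta$ in finite time. We also obtain a second order central limit theorem and a density for the limit, even for discrete data. Secondly, for larger steps, the error is asymptotically log-normal when the smallest eigenvalue of the Hessian is simple. Finally, we compute the exact rates for the Box-Cox and arcsinh transformations.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Data often reach the statistician after a nonlinear change of scale. The change may come from the measuring device, or it may be applied on purpose, as with the power transformations of Box and Cox \cite{BC}. Fraysse, Lescornel and Loubes \cite{FLL} studied a sequential version of this situation. One observes independent and identically distributed random variables $\eps_n$ together with their images
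\begin{equation}\label{model}
X_n=\varphi_\theta(\eps_n),
\end{equation}
where the family $(\varphi_t)$ is known. The real parameter $\theta$ is estimated by a projected Robbins-Monro algorithm \cite{RM} which minimizes $M(t)=\dE[(\varphi_t^{-1}(X_n)-\eps_n)^2]$. The main result of \cite{FLL}, Theorem 3.2, concerns the steps $\gamma_n=1/n$. It states that
\begin{equation}\label{old}
\sqrt n(\wh\theta_n-\theta)\liml\delta_0
\end{equation}
if $M''(\theta)>1/2$, and that the mean squared error is $O(1/n)$ if moreover $M''\ge1/2$ on the whole projection interval. The limit is degenerate because the noise of the algorithm vanishes at $\theta$. Hence \eqref{old} identifies neither the order of the error nor its law.

Our goal is to find both. In the setting of \cite{FLL}, put $\lambda=M''(\theta)$ and $A=2(\partial_t\varphi_t^{-1}(X_1)|_{t=\theta})^2$. For every $\lambda>0$, we prove that
\begin{equation}\label{new1}
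n^{\lambda}(\wh\theta_n-\theta)\longrightarrow L^*\qquad\text{a.s. and in }L^2,
\end{equation}
where $L^*\neq0$ unless the algorithm lands exactly on $\theta$. If $A$ is not constant, $L^*$ has no atom outside $0$. If in addition $\lambda>1/2$, then $L^*$ has a density outside $0$ and
\begin{equation}\label{new2}
\sqrt n\bigl(n^{\lambda}(\wh\theta_n-\theta)-L^*\bigr)\liml L^*\cdot\mathcal N(0,\Var A),
\end{equation}
with independent factors. These are special cases of results for $\theta\in\dR^d$. Our steps include $\gamma_n=cn^{-\alpha}$ for all $0<\alpha\le1$, and the limit law becomes log-normal when $\alpha\le1/2$.

Several lines of work are related to ours. For general algorithms with steps $1/n$ and $\lambda<1/2$, almost sure limits as in \eqref{new1} go back to Major and R\'ev\'esz \cite{MR}; see also Duflo \cite{Duflo}. The closest general result is Theorem 2.2 of Zhang \cite{Zhang}, which does not say whether the limit vanishes. For $\lambda\ge1/2$, the central limit theorems of \cite{Zhang} are degenerate in our model. In optimization, a noise that vanishes at the target is called the interpolation regime. Upper bounds on the error in this regime are given in \cite{NSW} and, for convex problems, in \cite{ASSK,SK}. For the linear Kaczmarz method, Steinerberger \cite{Stein} showed that the expected error generically follows the smallest singular vector.

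In dimension $d\ge2$, the main difficulty is to exclude, from every deterministic starting point, that the nonlinear algorithm approaches $\theta$ along a fast direction. The non-convergence theorems of Pemantle \cite{Pem} and of Raimond and Tarr\`es \cite{RT} address questions of this type, with square summable noise and an excitation of the unstable directions. Both may be absent here. We only need an irreducibility condition, in the spirit of the theory of products of identically distributed random matrices \cite{FK}. The proof resamples a few observations and bounds from below an alternating sum of the resulting trajectories. The same estimate rules out the atoms of the limit.

The paper is organized as follows. Section 2 presents the model and the algorithm. The results are stated in Section 3 and applied to examples in Section 4. The almost sure results are proved in Section 5, and the results on fluctuations in Section 6.

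\section{DESCRIPTION OF THE MODEL AND THE ALGORITHM}

We consider \eqref{model} with $\theta$ in the interior of a known compact convex set $K\subset\dR^d$, each $\varphi_t$ being invertible. Let $\eps$ have the law of $\eps_n$. The residual and the criterion are
$$
r(t,\eps)=\varphi_t^{-1}(\varphi_\theta(\eps))-\eps,\qquad M(t)=\dE[r(t,\eps)^2].
$$
When the $\varphi_t$ are increasing, $M(t)$ is the squared Wasserstein distance between the laws of $\varphi_t^{-1}(X_n)$ and $\eps$. The only feature of the model that we use is $r(\theta,\cdot)=0$, so the results hold for any noiseless nonlinear least squares problem satisfying the hypotheses below.

Let $T(t,\eps)=2r(t,\eps)\nabla r(t,\eps)$, derivatives being taken in $t$, and let $\pi_K$ be the Euclidean projection on $K$. Given a deterministic $\wh\theta_0\in K$ and positive steps $\gamma_n$, the estimator is
\begin{equation}\label{algo}
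\wh\theta_n=\pi_K\bigl(\wh\theta_{n-1}-\gamma_nT_n\bigr),\qquad T_n=T(\wh\theta_{n-1},\eps_n).
\end{equation}
For $d=1$, this is the algorithm of \cite{FLL}. We write
$$
\Gamma_n=\sum_{k\le n}\gamma_k,\qquad s_n=\sum_{k\le n}\gamma_k^2,\qquad \sigma_n^2=\sum_{k>n}\gamma_k^2 .
$$
The behaviour near $\theta$ is governed by
$$
\xi=\nabla r(\theta,\eps),\qquad A=2\xi\xi^{T},\qquad H=\dE[A]=\nabla^2M(\theta).
$$
Denote by $\lambda$ the smallest eigenvalue of $H$, by $E$ its eigenspace, and by $P$ and $Q$ the orthogonal projections on $E$ and $E^\perp$.

The point $\theta$ is absorbing, and we set $\tau=\inf\{n\ge0:\wh\theta_n=\theta\}$. Since $\theta$ is interior to $K$, reaching it at time $n$ requires $\gamma_nT_n=\wh\theta_{n-1}-\theta$. In particular, $\tau=\infty$ a.s. if $\wh\theta_0\ne\theta$ and $T(t,\eps)$ has no atom for $t\neq\theta$.

\section{ESTIMATION OF THE PARAMETER $\theta$}

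We shall use the following hypotheses.
\begin{itemize}
\item[(H1)] For some integer $q\ge1$, $r(\cdot,\eps)$ is $q+1$ times differentiable on $K$, with $|\nabla r|\le G(\eps)$ and $\|\partial^jr\|\le B(\eps)$ for $2\le j\le q+1$, where $\dE[G^4+B^2]<\infty$.
\item[(H2)] $\langle t-\theta,\nabla M(t)\rangle>0$ for all $t\in K\setminus\{\theta\}$, and $\lambda>0$.
\item[(H3)] $\sum\gamma_n=\infty$ and, for some $p\ge2$, $\sum\gamma_n^p<\infty$ and $\dE|\xi|^{2p}<\infty$.
\end{itemize}
The steps need not be monotone. For lower bounds, the noise must be able to bring the error towards $E$, possibly in several moves. Let $\Delta_1,\Delta_2,\dots$ be independent copies of $A-A'$, where $A'$ is an independent copy of $A$. The \emph{depth} $\nu$ is the smallest integer such that, for every $v\ne0$,
\begin{equation}\label{chain}
\dP(P\Delta_k\cdots\Delta_1v\ne0)>0
\end{equation}
for some $0\le k\le\nu$. The empty product is the identity, and $\nu=\infty$ if there is no such integer. Our last hypothesis is
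\begin{itemize}
\item[(H4)] $\nu\le q$.
\end{itemize}
For a smooth model it has a simple geometric meaning.

\begin{lem}\label{depth}
Assume $\lambda>0$. The depth is finite if and only if there is no subspace $\{0\}\ne V\subset E^\perp$ such that $\xi\in V\cup V^\perp$ a.s. In that case, $\nu\le d-\dim E$.
\end{lem}

We begin with the exponent of convergence.

\begin{thm}\label{T1}
Assume {\rm(H1)} to {\rm(H3)}. Then $\wh\theta_n\to\theta$ a.s., and there is a constant $C$ such that, for all $n\geq 0$,
\begin{equation}\label{mse}
\dE|\wh\theta_n-\theta|^2\le C|\wh\theta_0-\theta|^2\exp(-2\lambda\Gamma_n+Cs_n).
\end{equation}
If {\rm(H4)} also holds then, almost surely on $\{\tau=\infty\}$,
\begin{equation}\label{exponent}
\frac{\log|\wh\theta_n-\theta|}{\Gamma_n}\longrightarrow-\lambda
\qquad\text{and}\qquad
\frac{Q(\wh\theta_n-\theta)}{|\wh\theta_n-\theta|}\longrightarrow0.
\end{equation}
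\end{thm}

Our main result is the limit theorem for the usual Robbins-Monro steps.

\begin{thm}\label{T2}
Assume {\rm(H1)}, {\rm(H2)}, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. There is a random vector $L\in E$ such that
\begin{equation}\label{limit}
e^{\lambda\Gamma_n}(\wh\theta_n-\theta)\longrightarrow L\qquad\text{a.s. and in }L^2.
\end{equation}
Moreover, the following holds.
\begin{itemize}
\item[(i)] Under {\rm(H4)}, the events $\{L=0\}$ and $\{\tau<\infty\}$ coincide almost surely.
\item[(ii)] Let $y\in E\setminus\{0\}$. If $PAy$ is not a.s. constant, or if $d\ge2$ and $q\ge2$, then $\dP(L=y)=0$.
\end{itemize}
\end{thm}

The condition $\lambda>1/2$ of \cite{FLL} reappears at the next order. Let $\cG$ be a centered Gaussian matrix, independent of $L$, whose entries have the same covariances as those of $PAP$.

\begin{thm}\label{T3}
Assume {\rm(H1)}, {\rm(H2)} and $\gamma_n=cn^{-\alpha}$, where either $1/2<\alpha<1$, or $\alpha=1$ and $c\lambda>1/2$. Then
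\begin{equation}\label{clt}
\frac1{\sigma_n}\Bigl(e^{\lambda\Gamma_n}P(\wh\theta_n-\theta)-L\Bigr)\liml\cG L.
\end{equation}
If in addition $\Var\langle w,Av\rangle>0$ for all nonzero $v,w\in E$, then the law of $L$ restricted to $E\setminus\{0\}$ has a density with respect to the Lebesgue measure of $E$.
\end{thm}

When the squares of the steps are not summable, the nature of the limit changes.

\begin{thm}\label{T4}
Assume {\rm(H1)} to {\rm(H4)}, $\sum\gamma_n^2=\infty$ and $\dP(\tau=\infty)>0$. Suppose that $E$ is spanned by a unit vector $u$, and put $a=\langle u,Au\rangle$. There is a deterministic sequence
$$
m_n=\lambda\Gamma_n+\Bigl(\frac12\dE[a^2]+o(1)\Bigr)s_n,
$$
depending only on the steps and on the law of $\xi$, such that, conditionally on $\{\tau=\infty\}$,
\begin{equation}\label{lognormal}
\frac{\log|\wh\theta_n-\theta|+m_n}{\sqrt{s_n}}\liml\mathcal N(0,\Var a).
\end{equation}
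For $d=1$, one can take $m_n=-\sum_{k\le n}\dE[\log(1-\gamma_kA)\mathbf 1_{\{\gamma_kA\le1/4\}}]$.
\end{thm}

The proofs are given in Sections 5 and 6.

\begin{rem}
For $d=1$, the depth is $0$. Hypotheses {\rm(H1)} to {\rm(H4)}, with $q=1$ and $p=2$, then follow from assumptions {\rm(A1)} to {\rm(A6)} of \cite{FLL}, the step conditions of that paper, and $M''(\theta)>0$. Its convexity assumption {\rm(A7)} and its moment of order greater than $4$ are not needed. For $\gamma_n=1/n$, the quantity $e^{\Gamma_n}$ is a constant multiple of $n(1+O(1/n))$. Hence Theorems \ref{T2} and \ref{T3} give \eqref{new1} and \eqref{new2}. They also give $n^{2\lambda}\dE[(\wh\theta_n-\theta)^2]\to\dE[(L^*)^2]$, and this limit is positive unless $\tau<\infty$ a.s.
\end{rem}

\begin{rem}
Finite depth cannot be replaced by a weaker condition on the law of $\xi$. Suppose that $V$ is as in Lemma \ref{depth}. Take $r(t,\eps)=\langle t-\theta,\xi\rangle$, a ball $K$ centered at $\theta$, and $0\ne\wh\theta_0-\theta\in V$. The error stays in $V\subset E^\perp$, while $\dP(\tau=\infty)>0$ as soon as $\sum\dP(\gamma_n\|A\|\ge1)<1$. Thus \eqref{exponent} and {\rm(i)} fail. In {\rm(ii)}, the case where $d=1$ and $A$ is constant has to be excluded, since $L$ is deterministic for translations. Finally, under the assumptions of Theorem \ref{T4}, the left-hand side of \eqref{limit} tends to $0$ in probability, so square summability is also needed in {\rm(i)}.
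\end{rem}

\begin{rem}
We do not prove the existence of a density when $\gamma_n=c/n$ with $c\lambda\le1/2$, nor an analogue of \eqref{lognormal} when $\dim E\ge2$. We do not know whether the additional derivatives required by {\rm(H4)} when $\nu\ge2$ are necessary.
\end{rem}

\section{EXAMPLES}

Let $K=[1/10,2]$, $\theta=1$, $\wh\theta_0\neq1$, $\gamma_n=1/n$, and let $\eps$ be uniform on $[1,2]$. For the Box-Cox transformation $\varphi^1_t(x)=(x^t-1)/t$ and the arcsinh transformation $\varphi^2_t(x)=\sinh^{-1}(tx)/t$, the residuals are
$$
r^1(t,\eps)=(1+t(\eps-1))^{1/t}-\eps,\qquad r^2(t,\eps)=\frac1t\sinh(t\sinh^{-1}\eps)-\eps.
$$
Both are analytic, and their derivatives in $t$ do not vanish for $\eps>1$. This gives (H1) and (H2). For $t\ne1$, the function $T(t,\cdot)$ is analytic and not identically zero, and it vanishes at $1$ in the first case and at $0$ in the second. Hence $T(t,\eps)$ has no atom, and $\tau=\infty$ a.s.

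For the Box-Cox transformation, $\xi=\eps-1-\eps\log\eps$ and
$$
\lambda=\frac{16}3(\log2)^2-\frac{56}9\log2+\frac{49}{27}\approx0.064 .
$$
Thus $n^\lambda(\wh\theta_n-\theta)$ has an atomless limit and $\sqrt n|\wh\theta_n-\theta|\to\infty$ a.s. For the arcsinh transformation, $\xi=\sqrt{1+\eps^2}\sinh^{-1}\eps-\eps$ and $\lambda\approx1.09$. The limit has a density, \eqref{new2} holds, and the mean squared error has the exact order $n^{-2\lambda}$.

For a vector parameter, suppose that $\eps$ has an atomless law on an interval where $\xi$ is an analytic function of $\eps$, and that $\lambda>0$. Then $\langle\xi,v\rangle\ne0$ a.s. for each $v\ne0$. For nonzero $w\in E$ and $v\in E^\perp$, the centered variable $\langle w,Av\rangle$ is therefore not constant. Hence $\nu\le1$ and (H4) is automatic. On the other hand, if $\xi$ is uniform on the four points $(1,0,\pm2)$ and $(0,2,\pm2)$, then $H=\mathrm{diag}(1,4,8)$ and $\nu=2$. An error along the second axis produces no linear noise along $E$, and yet our results apply with $q=2$.

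\section{PROOFS OF THE ALMOST SURE RESULTS}

We write $x_n=\wh\theta_n-\theta$, $\cF_n=\sigma(\eps_1,\dots,\eps_n)$ and $\Gamma_{j,i}=\Gamma_j-\Gamma_i$. A function of $\eps$ evaluated at $\eps_n$ receives the index $n$. The letter $C$ denotes deterministic constants. Comparison with an integral gives, for $\beta>0$,
\begin{equation}\label{riemann}
\sum_{k>n}\gamma_ke^{-\beta\Gamma_{k,n}}\le1/\beta .
\end{equation}

\subsection{Proof of Lemma \ref{depth}}
Let $V_j$ be the space of vectors $v$ such that $P\Delta_k\cdots\Delta_1v=0$ a.s. for all $k\le j$. Then $\nu=\inf\{j:V_j=\{0\}\}$, $V_0=E^\perp$ and
$$
V_{j+1}=\{v\in E^\perp:\Delta_1v\in V_j\text{ a.s.}\}.
$$
This decreasing sequence is constant as soon as two consecutive terms agree. Hence $V=V_{d-\dim E}$ satisfies $\Delta_1V\subset V$ a.s.

Suppose that $V\ne\{0\}$, and write $\xi=\xi'+\xi''$ with $\xi'\in V$ and $\xi''\in V^\perp$. The invariance of $V$ means that the matrix $\xi''\xi'^T$ is a.s. constant. If this constant were nonzero, $\xi'$ and $\xi''$ would have fixed directions. As $H$ is invertible, this would force $d=2$ and $V=E^\perp$, and the constant would be $PHQ/2=0$. So the constant is zero, and $\xi\in V\cup V^\perp$ a.s.

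Conversely, if $\{0\}\neq V\subset E^\perp$ and $\xi\in V\cup V^\perp$ a.s., then $AV\subset V$ a.s. and $\nu=\infty$. \qed

\subsection{Proof of Theorem \ref{T1}: the upper bound}
Let $\rho_0$ be the distance from $\theta$ to the boundary of $K$, and put $N(x)=T(\theta+x,\eps)-Ax$. At the point $\theta+x$ we have $|r|\le G|x|$, $|\nabla r-\xi|\le B|x|$, $|T|\le2G^2|x|$ and
$$
\partial N=2(\nabla r\nabla r^T-\xi\xi^T)+2r\nabla^2r.
$$
For $C\geq 2$ large enough, Leibniz's rule shows that the integrable variable $U=C(G^2+G^4+B^2)$ satisfies
\begin{equation}\label{N}
|N(x)|\le U|x|^2,\qquad\|\partial N(x)\|\le U|x|,\qquad\|\partial^jN(x)\|\le U\quad(2\le j\le q).
\end{equation}
The projection in \eqref{algo} moves the point by at most $\gamma_n|T_n|$, and only if $|x_{n-1}|+\gamma_n|T_n|\ge\rho_0$. The displacement is thus at most $\gamma_n|T_n|(|x_{n-1}|+\gamma_n|T_n|)/\rho_0$. After increasing $C$, we obtain
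\begin{equation}\label{lin}
|x_n-(I-\gamma_nA_n)x_{n-1}|\le b_n|x_{n-1}|,\qquad b_n=\gamma_nU_n|x_{n-1}|.
\end{equation}

The function $\nabla M=\dE[T(\cdot,\eps)]$ is continuous. By \eqref{N}, (H2) and compactness, there is $\mu_0>0$ such that, on $K-\theta$,
$$
\langle x,\nabla M(\theta+x)\rangle\ge\max\bigl(\lambda|x|^2-\dE[U]|x|^3,\ \mu_0|x|^2\bigr).
$$
Put $\beta=2\dE[U]/\mu_0$. Let $f(s)=s^2e^{\beta s}$ for $0\le s\le\operatorname{diam}K$, continued beyond that point by its Taylor polynomial of order two. Then $f$ is increasing, $W(x)=f(|x|)$ has a bounded Hessian, and on $K-\theta$,
$$
\langle\nabla W(x),\nabla M(\theta+x)\rangle=(2+\beta|x|)e^{\beta|x|}\langle x,\nabla M(\theta+x)\rangle\ge2\lambda W(x).
$$
Since $|x_n|\le|x_{n-1}-\gamma_nT_n|$, Taylor's formula gives a constant $C_1$ such that
$$
\dE[W(x_n)|\cF_{n-1}]\le(1-2\lambda\gamma_n+2C_1\gamma_n^2)W(x_{n-1}).
$$
Consequently, $(Z_n^2)$ is a supermartingale, where
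\begin{equation}\label{Z}
Z_n=\exp(\lambda\Gamma_n-C_1s_n)\sqrt{W(x_n)}.
\end{equation}
This proves \eqref{mse}. As $s_n=o(\Gamma_n)$, it also proves that $x_n\to0$ a.s. and, by \eqref{riemann}, that
\begin{equation}\label{sumb}
\sum_n\dE[b_n]<\infty.
\end{equation}
Since $\gamma_n|T_n|\le b_n$, the projection almost surely acts only finitely often. All of this remains true for the algorithm started from any point at any time. \qed

\subsection{Three auxiliary lemmas}
Let $\Pi_{j,i}=(I-\gamma_jA_j)\cdots(I-\gamma_{i+1}A_{i+1})$ and
$$
\eta_n=\sup\bigl\{\|\Pi_{j,i}-e^{-\Gamma_{j,i}H}\|:\ n\le i\le j,\ \Gamma_{j,i}\le2\bigr\}.
$$
The first lemma is a form of the averaging principle of Kushner and Clark \cite{KC}.

\begin{lem}\label{window}
Almost surely, $\eta_n\to0$.
\end{lem}

\begin{proof}
Let $(Y_k)$ be centered, independent and identically distributed real variables in $L^p$, and let $Y_k'=\gamma_kY_k\mathbf 1_{\{\gamma_k|Y_k|\le1\}}$. Then $\sum\dE|\gamma_kY_k-Y_k'|\le C\sum\gamma_k^p<\infty$. Consider the blocks $J_l=\{k:l<\Gamma_k\le l+1\}$. By the inequalities of Doob, Rosenthal and H\"older, the largest absolute partial sum of $Y_k'-\dE[Y_k']$ in $J_l$ has a moment of order $2p$ at most
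$$
C\Bigl(\sum_{k\in J_l}\gamma_k^2\Bigr)^p+C\sum_{k\in J_l}\dE|Y_k'|^{2p}\le C\sum_{k\in J_l}\gamma_k^p .
$$
This is summable in $l$. Hence $\sum_{i<k\le j}\gamma_kY_k\to0$ a.s. as $i\to\infty$, uniformly over $\Gamma_{j,i}\le2$.

Applied to $\|A_k\|-\dE\|A\|$, this shows that $k\mapsto\Pi_{k,i}$ has uniformly bounded norm and total variation on such intervals. Applied to the entries of $A_k-H$, it then gives, after a summation by parts,
$$
\Pi_{j,i}=I-\sum_{i<k\le j}\gamma_kH\Pi_{k-1,i}+o(1)
$$
uniformly. As $\gamma_k\to0$, the matrices $e^{-\Gamma_{j,i}H}$ satisfy the same relation, and Gronwall's lemma concludes the proof.
\end{proof}

Fix $0<\kappa\le\lambda/4$ such that the eigenvalues of $H$ on $E^\perp$, if any, are at least $\lambda+3\kappa$. We call a sequence \emph{fast} if it is $O(e^{-(\lambda+2\kappa)\Gamma_n})$. The \emph{slope} of $v\neq0$ is $\slope(v)=|Qv|/|Pv|\in[0,\infty]$. If $0\le s\le2$ and $|v'-e^{-sH}v|\le\eta|v|$, then
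\begin{equation}\label{cone1}
|e^{\lambda s}Pv'-Pv|\le C\eta|v|,\qquad e^{\lambda s}|Qv'|\le e^{-3\kappa s}|Qv|+C\eta|v|.
\end{equation}
If moreover $\slope(v)\le R$ and $\eta$ is small enough in terms of $R$, it follows that
\begin{equation}\label{cone2}
\slope(v')\le e^{-3\kappa s}\slope(v)+C_R\,\eta .
\end{equation}
The second lemma is an alternative of Perron type; see \cite{Pituk} for deterministic difference equations.

\begin{lem}\label{dicho}
Let $(v_n)$ be adapted to $(\cF_n)$, possibly enlarged by variables independent of $(\eps_n)$. Suppose that almost surely $|v_n-(I-\gamma_nA_n)v_{n-1}|\le c_n|v_{n-1}|$ for large $n$, with $\sum c_n<\infty$. Then, almost surely on the event that $(v_n)$ is not fast,
$$
\slope(v_n)\to0\qquad\text{and}\qquad\Gamma_n^{-1}\log|v_n|\to-\lambda.
$$
If $\sum\gamma_n^2<\infty$, then $e^{\lambda\Gamma_n}v_n$ converges a.s. on this event to a nonzero vector of $E$.
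\end{lem}

\begin{proof}
By variation of constants and Lemma \ref{window}, we have $v_j=e^{-\Gamma_{j,i}H}v_i+o(|v_i|)$ as $i\to\infty$, uniformly over $\Gamma_{j,i}\le2$. We may assume that $v_n\ne0$ for large $n$, since otherwise the sequence is eventually zero. Choose times $n_l$ with $1\le\Gamma_{n_{l+1},n_l}\le2$. If $\slope(v_{n_l})\to\infty$, then \eqref{cone1} shows that the sequence is fast. Otherwise, $\slope(v_{n_l})\le R$ infinitely often for some $R>0$. By \eqref{cone2}, these slopes eventually stay below $R$, and then they tend to $0$. The two limits now follow from \eqref{cone1} and \eqref{cone2}.

Suppose that $\sum\gamma_n^2<\infty$. Put $Y_n=e^{\lambda\Gamma_n}Pv_n$ and
$$
\zeta_n=-\gamma_ne^{\lambda\gamma_n}P(A_n-H)\frac{v_{n-1}}{|Pv_{n-1}|}\mathbf 1_{\{|v_{n-1}|<2|Pv_{n-1}|\}}.
$$
The $\zeta_n$ are martingale differences with conditional second moments at most $C\gamma_n^2$. On the event considered, for large $n$,
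$$
Y_n=Y_{n-1}+|Y_{n-1}|(\zeta_n+\chi_n),\qquad\chi_n=O(\gamma_n^2+c_n).
$$
Therefore
$$
\log|Y_n|-\log|Y_{n-1}|=\langle Y_{n-1}/|Y_{n-1}|,\zeta_n\rangle+O(|\zeta_n|^2+|\chi_n|),
$$
and $|Y_n|$ has a finite positive limit. The martingale convergence theorem then shows that $\sum|Y_{n-1}|\zeta_n$ converges, so $Y_n$ converges as well.
\end{proof}

The third lemma is the central estimate. Fix $0\le k\le q$ and independent copies $\eps_1',\dots,\eps_k'$ of $\eps$, independent of $(\eps_n)$. For $J\subset\{1,\dots,k\}$, let $(x^J_m)_{m\ge n}$ be the error of the algorithm started from $\theta+x$ at time $n$, with $\eps_{n+i}$ replaced by $\eps_i'$ for $i\in J$. Put
$$
\Sigma_m=\sum_J(-1)^{k-|J|}x^J_m .
$$

\begin{lem}\label{key}
Let $v$ be a unit vector satisfying \eqref{chain} for this $k$. There exist $\rho>0$ and $n_0$ such that
$$
\dP\bigl((\Sigma_m)\text{ is not fast}\bigr)\ge\rho
$$
whenever $n\ge n_0$, $0<|x|\le\rho$ and $\bigl|x/|x|-v\bigr|\le\rho$.
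\end{lem}

\begin{proof}
Put $n'=n+k$, $h=|x|$ and $\Delta_i=A(\eps_{n+i})-A(\eps_i')$. There exist a unit vector $w\in E$ and $c_0>0$ such that
\begin{equation}\label{ev1}
|\langle w,\Delta_k\cdots\Delta_1v\rangle|\ge2c_0
\end{equation}
with probability at least $3c_0$. By \eqref{riemann} and Markov's inequality, there is $S$, independent of $n$, such that
\begin{equation}\label{ev2}
\sum_{i=1}^k\bigl(U_{n+i}+U(\eps_i')\bigr)+\sum_{i>n'}\gamma_iU_ie^{-\kappa\Gamma_{i,n'}}\le S
\end{equation}
with probability at least $1-c_0$. We shall choose a small $\delta\in(0,1)$, and then $\eta>0$ small in terms of $\delta$. For $n$ large, we have $\gamma_i\le\delta$ for all $i>n$, and $\dP(\eta_{n'}\le\eta)\ge1-c_0$.

We work on the event where \eqref{ev1}, \eqref{ev2} and $\eta_{n'}\le\eta$ hold. Its probability is at least $c_0$. The constants below may depend on $S$, but not on $n$, $m$, $x$ or $\delta$.

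\smallskip
\noindent\emph{Step 1: the flow after time $n'$.}
Cutting time into intervals of $\Gamma$-length between $1$ and $2$, and a shorter remainder, we get for small $\eta$
$$
\|\Pi_{j,i}\|\le C_0e^{-(\lambda-\kappa)\Gamma_{j,i}}\qquad(n'\le i\le j).
$$
Let $\Phi_m(z)$ be the error at time $m$ when the error at time $n'$ is $z$. As long as the projection is inactive,
\begin{equation}\label{duhamel}
\Phi_m(z)=\Pi_{m,n'}z-\sum_{n'<i\le m}\gamma_i\Pi_{m,i}N_i(\Phi_{i-1}(z)).
\end{equation}
For $0\le j\le q$, put $D_j(m)=\max_{n'\le i\le m}e^{(\lambda-\kappa)\Gamma_{i,n'}}\|\partial^j\Phi_i(z)\|$. By \eqref{N} and the chain rule,
$$
\|\partial^j(N_i\circ\Phi_{i-1})(z)\|\le CU_ie^{-2(\lambda-\kappa)\Gamma_{i,n'}}\,(D_0D_j+\mathcal P_j)(i-1).
$$
Here $\mathcal P_0=\mathcal P_1=0$, and $\mathcal P_j$ is a polynomial in $D_1,\dots,D_{j-1}$ with nonnegative coefficients. The exponent is doubled because each term is bounded by a product of at least two factors $\|\partial^l\Phi_{i-1}\|$, $l\ge0$. From \eqref{ev2} and \eqref{duhamel}, we deduce
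$$
D_0(m)\le C_0|z|+CD_0(m-1)^2,\qquad D_j(m)\le C_0+C(D_0D_j+\mathcal P_j)(m-1).
$$
Let $|z|<\rho_1$, where $\rho_1>0$ is a small constant. Induction on $m$ gives $D_0(m)\le2C_0|z|<\rho_0$, so the projection is never active. We may assume $CD_0\le1/2$, and induction on $j$ and $m$ gives $D_j(m)\le C$. Consequently,
\begin{equation}\label{comp}
\|\partial^j(N_i\circ\Phi_{i-1})(z)\|\le CU_ie^{-2(\lambda-\kappa)\Gamma_{i,n'}}|z|^{\max(2-j,0)}\qquad(0\le j\le q).
\end{equation}

\smallskip
\noindent\emph{Step 2: an almost linear coordinate.}
Fix $m>n'$. For $\ell\in E\setminus\{0\}$, put $\ell_i=\Pi_{m,i}^T\ell$. Cut $[n',m]$, backwards from $m$, into intervals of $\Gamma$-length between $1$ and $2$, and a shorter remainder. Since $H$ is symmetric, \eqref{cone1} and \eqref{cone2} apply to the transposed products.

For $\eta$ small, the slope of $\ell_i$ is thus at most $\delta/2$ at the ends of the complete intervals, and at most $\delta$ for all $i\in[n',m]$. Moreover, $|P\ell_i|$ is multiplied by at least $e^{-(\lambda+\kappa)s}$ when one goes backwards across a complete interval of length $s$, and it varies by a bounded factor within each interval. Hence
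\begin{equation}\label{covector}
|\ell_i|\le Ce^{(\lambda+\kappa)\Gamma_{i,n'}}|P\ell_{n'}|\qquad(n'\le i\le m).
\end{equation}
In particular, the linear map $\ell\mapsto P\ell_{n'}$ is a bijection of $E$. Choose $\ell$ with $P\ell_{n'}=w$, so that $|\ell_{n'}-w|\le\delta$. For $2h<\rho_1$ and $|z|\le2$, define
$$
\psi(z)=\frac1h\langle\ell,\Phi_m(hz)\rangle=\langle\ell_{n'},z\rangle-\frac1h\sum_{n'<i\le m}\gamma_i\langle\ell_i,N_i(\Phi_{i-1}(hz))\rangle .
$$
We have $(\lambda+\kappa)-2(\lambda-\kappa)\le-\kappa$. By \eqref{ev2}, \eqref{comp} and \eqref{covector}, the function $\psi-\langle w,\cdot\rangle$ and its derivatives up to order $q$ are bounded by $C(\delta+h)$.

\smallskip
\noindent\emph{Step 3: interpolation between the two samples.}
For $1\le i\le k$, $|z|\le2$ and $0\le t\le\gamma_{n+i}$, put
$$
f_i(z,t)=z-\frac1h\Bigl((\gamma_{n+i}-t)T(\theta+hz,\eps_{n+i})+t\,T(\theta+hz,\eps_i')\Bigr).
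$$
Up to the scaling by $h$, this is the original step when $t=0$ and the resampled step when $t=\gamma_{n+i}$. By \eqref{N}, \eqref{ev2} and $\|A\|\le U$, the function $f_i(z,t)-(I+t\Delta_i)z$ and its derivatives in $(z,t)$ up to order $q$ are bounded by $C(\delta+h)$. If $\delta$ and $\rho$ are small, the successive images of $x/h$ stay in the ball $|z|<2$, no projection occurs, and we can define
$$
F(t_1,\dots,t_k)=\psi\circ f_k(\cdot,t_k)\circ\cdots\circ f_1(\cdot,t_1)(x/h).
$$
We compare $F$ with the polynomial $\langle w,(I+t_k\Delta_k)\cdots(I+t_1\Delta_1)v\rangle$. Since $k\le q$, the chain rule gives
$$
\bigl|\partial_{t_1}\cdots\partial_{t_k}F-\langle w,\Delta_k\cdots\Delta_1v\rangle\bigr|\le C(\delta+\rho)
$$
on the box $\prod_i[0,\gamma_{n+i}]$. We now fix $\delta$ and $\rho\le c_0$ so small that the right-hand side is at most $c_0$.

The alternating sum of $F$ over the vertices of the box is $\langle\ell,\Sigma_m\rangle/h$. By \eqref{ev1} and the mean value theorem, applied once in each variable,
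$$
|\langle\ell,\Sigma_m\rangle|\ge c_0h\,\gamma_{n+1}\cdots\gamma_{n+k}.
$$
This also holds for $k=0$, where $F=\psi(x/h)$. Together with \eqref{covector}, it shows that $e^{(\lambda+\kappa)\Gamma_m}|\Sigma_m|$ is bounded away from zero for $m>n'$. Hence $(\Sigma_m)$ is not fast.
\end{proof}

\subsection{Proof of Theorem \ref{T1}: the lower bound}
By \eqref{lin} and \eqref{sumb}, Lemma \ref{dicho} applies to $(x_n)$. It remains to prove that $(x_n)$ is a.s. not fast on $\{\tau=\infty\}$. As is usual for non-convergence results \cite{Pem}, we turn a positive chance of escape into an almost sure statement.

Let $p_n(x)$ be the probability that the error is fast when it starts from $x$ at time $n$. By the Markov property and L\'evy's zero-one law, $p_n(x_n)\to1$ a.s. on the event that $(x_n)$ is fast. If this event met $\{\tau=\infty\}$ with positive probability, one outcome would provide a deterministic sequence $z_n\ne0$ with $z_n\to0$ and $p_n(z_n)\to1$. Along a subsequence, $z_n/|z_n|$ tends to a unit vector $v$. By (H4), $v$ satisfies \eqref{chain} for some $k\le q$.

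Start the $2^k$ trajectories $x^J$ from $z_n$ at time $n$. Each of them is fast with probability $p_n(z_n)$. Hence $(\Sigma_m)$ is fast with probability at least $1-2^k(1-p_n(z_n))$, which tends to $1$. This contradicts Lemma \ref{key}. \qed

\subsection{Proof of Theorem \ref{T2}}
Hypothesis (H3) holds with $p=2$. By Lemma \ref{dicho}, $y_n=e^{\lambda\Gamma_n}x_n$ converges a.s. to some $L\in E$, and $L=0$ exactly when $(x_n)$ is fast. Assertion (i) follows from Theorem \ref{T1}.

By Jensen's inequality, the sequence $(Z_n)$ of \eqref{Z} is itself a supermartingale. Thus $0\le Z_n\le Z_0+\mathcal M_n$, where $\mathcal M$ is its martingale part. The function $\sqrt W$ is Lipschitz on $K-\theta$ and $|x_n-x_{n-1}|\le2\gamma_nG_n^2|x_{n-1}|$. Hence $\Var(Z_n|\cF_{n-1})\le C\gamma_n^2Z_{n-1}^2$, and $\mathcal M$ is bounded in $L^2$. Doob's inequality yields
\begin{equation}\label{sup}
y^*=\sup_n|y_n|\in L^2,
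\end{equation}
which proves the convergence in $L^2$.

To prove (ii), put $v=y/|y|$. If $PAy$ is not constant, \eqref{chain} holds with $k=1$. If $d\ge2$, then $Av=2\langle\xi,v\rangle\xi$ is not constant: otherwise it would equal $\lambda v$, and $\xi$ would lie on a line. Some symmetric matrix $\Delta$ in the support of $\Delta_1$ therefore satisfies $\langle v,\Delta^2v\rangle>0$. By continuity and independence, \eqref{chain} holds with $k=2$. In both cases of (ii), it thus holds for some $1\le k\le q$.

Suppose that $\dP(L=y)>0$. As above, L\'evy's zero-one law provides $z_n\ne0$ with $z_n\to0$ and $z_n/|z_n|\to v$, such that the error started from $z_n$ at time $n$ satisfies $e^{\lambda\Gamma_m}x_m\to y$ with probability tending to $1$. The same then holds simultaneously for the $2^k$ trajectories $x^J$.

These trajectories eventually use the same observations and are no longer projected. By \eqref{N} and \eqref{sumb}, Lemma \ref{dicho} applies to $v_m=x_m^J-x_m^\emptyset$, with $c_m=\gamma_mU_m(|x^J_{m-1}|+|x^\emptyset_{m-1}|)$. When the normalized limits agree, $e^{\lambda\Gamma_m}v_m\to0$, and so $(v_m)$ is a.s. fast. Since $k\ge1$,
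$$
\Sigma_m=\sum_J(-1)^{k-|J|}(x_m^J-x_m^\emptyset).
$$
Hence $(\Sigma_m)$ is fast with probability tending to $1$, in contradiction with Lemma \ref{key}. \qed

\section{PROOFS OF THE RESULTS ON FLUCTUATIONS}

\subsection{Proof of Theorem \ref{T3}}
Here $\delta$ denotes a positive exponent which may decrease from line to line. The sequence $\sigma_n$ has order $n^{1/2-\alpha}$, and the assumption on the steps gives $e^{-\lambda\Gamma_n}\le C\sigma_n^{1+\delta}$. Put $y_n=e^{\lambda\Gamma_n}x_n$ and $Y_n=Py_n$. By \eqref{lin} and \eqref{sup},
\begin{equation}\label{yrec}
y_k=e^{-\gamma_k(H-\lambda I)}y_{k-1}-\gamma_k(A_k-H)y_{k-1}+e_k,
\end{equation}
where $\dE|e_k|\le C(\gamma_k^2+\gamma_ke^{-\lambda\Gamma_k})$. By \eqref{riemann}, $\sum_{k>n}\dE|e_k|\le C\sigma_n^{1+\delta}$.

Iterating \eqref{yrec} and using the orthogonality of martingale differences, we find for $k\ge j$
$$
\dE|Y_k-Y_j|\le C\sigma_j,\qquad\dE|Qy_k|\le C\sigma_j+Ce^{-3\kappa\Gamma_{k,j}}.
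$$
Taking $j=n$ in the first bound and $j=\lfloor\sqrt k\rfloor$ in the second gives $\dE|y_k-Y_n|\le Cn^{-\delta}$ for $k\ge n$. Each coordinate of the martingale series $\sum_{k>n}\gamma_kP(A_k-H)(y_{k-1}-Y_n)$ has predictable quadratic variation at most
$$
Cy^*\sum_{k>n}\gamma_k^2|y_{k-1}-Y_n|.
$$
By the Burkholder-Gundy inequality $\dE|\mathcal M_\infty|\le C\dE[\langle\mathcal M\rangle_\infty^{1/2}]$ and the Cauchy-Schwarz inequality, the $L^1$ norm of this series is at most $C\sigma_n^{1+\delta}$. We now apply $P$ to \eqref{yrec} and sum over $k>n$. This gives
\begin{equation}\label{approx}
\dE|L-L_n|\le C\sigma_n^{1+\delta},
\end{equation}
where
$$
L_n=Y_n-\sigma_n\cG_nY_n,\qquad\cG_n=\frac1{\sigma_n}\sum_{k>n}\gamma_kP(A_k-H)P.
$$
The matrix $\cG_n$ is independent of $Y_n$. Since $\gamma_n=o(\sigma_n)$, Lindeberg's theorem shows that it converges in law to $\cG$. This proves \eqref{clt}, which is a tail sum limit theorem of the kind studied by Heyde \cite{Heyde}.

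For the density, we follow the idea of Fournier and Printems \cite{FP}, refined by Debussche and Romito \cite{DR}: the error in \eqref{approx} is smaller than the scale on which $L_n$ has a regular law. Let $\chi:E\to[0,1]$ be Lipschitz, with compact support in $E\setminus\{0\}$. For $v$ in this support and unit $w\in E$, the centered variables $\langle w,(A-H)v\rangle$ have variances bounded below and uniformly integrable squares. Their characteristic functions are therefore bounded in modulus by $e^{-c_1t^2}$ for $|t|\le t_0$, with uniform constants $c_1,t_0>0$.

Given $\zeta\in E$ with $|\zeta|\ge1$, let $m\ge n$ be the first integer such that $\gamma_{m+1}|\zeta|\le t_0\sigma_n$. Keeping only the factors of index greater than $m$, we get
$$
\bigl|\dE[e^{i\langle\zeta,\cG_nv\rangle}]\bigr|\le\exp\bigl(-c_1|\zeta|^2\sigma_m^2/\sigma_n^2\bigr)\le e^{-|\zeta|/C}.
$$
The last inequality is clear if $m=n$. If $m>n$, it follows from $|\zeta|^2\sigma_m^2/\sigma_n^2\ge t_0^2\sigma_m^2/\gamma_m^2\ge m/C$ and $|\zeta|\le t_0\sigma_n/\gamma_{m+1}\le Cm$.

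Thus $\cG_nv$ has a density $f$ on $E$ whose gradient and second moment are bounded uniformly in $n$ and $v$. For $|z|\le1$ and $R\ge2$, it follows that $\|f(\cdot+z)-f\|_1\le C(R^d|z|+R^{-2})$. Hence, with $\beta=2/(d+2)$,
\begin{equation}\label{transl}
\|f(\cdot+z)-f\|_1\le C|z|^\beta\qquad(z\in E).
\end{equation}

Let $\mu$ be the law of $L$ weighted by $\chi(L)$, and let $\mu_n$ be the law of $L_n$ weighted by $\chi(Y_n)$. Let $\phi_h$ be the centered Gaussian density on $E$ with covariance $h^2I$. From \eqref{approx}, the bound $\dE|L-Y_n|\le C\sigma_n$, and \eqref{transl} applied conditionally on $Y_n$, we obtain
$$
\|\mu*\phi_h-\mu_n*\phi_h\|_1\le C\sigma_n+C\sigma_n^{1+\delta}/h,\qquad
\|\mu_n*\phi_h-\mu_n\|_1\le C(h/\sigma_n)^\beta .
$$
For small $h$, choose $n$ such that $\sigma_n^{1+\delta/2}$ has order $h$, and use these bounds for both $h$ and $h/2$. Then $\|\mu*\phi_h-\mu*\phi_{h/2}\|_1\le Ch^{\delta'}$ for some $\delta'>0$. So $\mu*\phi_{2^{-j}}$ converges in $L^1$, and its limit is a density of $\mu$. Since $\chi$ is arbitrary, the proof is complete. \qed

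\subsection{Proof of Theorem \ref{T4}}
We compare the direction of the error with an auxiliary chain which contracts in quadratic mean. Put $\bar A_k=A_k\mathbf 1_{\{\gamma_k\|A_k\|\le1/4\}}$. By (H3), $\bar A_k=A_k$ for large $k$ a.s., and $\dE\|A_k-\bar A_k\|=o(\gamma_k)$. Let $\dB$ be the closed unit ball of $E^\perp$. For $z\in\dB$, write
$$
(I-\gamma_k\bar A_k)(u+z)=g_k(z)\bigl(u+F_k(z)\bigr),
$$
where
\begin{align*}
g_k(z)&=1-\gamma_k\langle u,\bar A_k(u+z)\rangle\in[1/2,3/2],\\
F_k(z)&=z-\frac{\gamma_k}{g_k(z)}\Bigl(Q\bar A_k(u+z)-\langle u,\bar A_k(u+z)\rangle z\Bigr).
\end{align*}
In the $C^1$ norm on $\dB$, we have $F_k(z)-z=O(\gamma_k\|A_k\|)$ and $\dE[F_k(z)]=z-\gamma_k(H-\lambda I)z+O(\gamma_k^2)$. Expanding the squares, we find $k_0$ such that, for $k>k_0$ and $z,z'\in\dB$, we have $\kappa\gamma_k<1$ and
\begin{align}
\dE|F_k(z)-F_k(z')|^2&\le(1-\kappa\gamma_k)^2|z-z'|^2,\label{contr}\\
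\dE|F_k(z)|^2&\le(1-\kappa\gamma_k)|z|^2+C\gamma_k^2.\label{drift}
\end{align}
Define $\wt z_{k_0}=0$, $\wt z_k=\pi_{\dB}(F_k(\wt z_{k-1}))$, and
$$
R_n=\sum_{k_0<k\le n}\log g_k(\wt z_{k-1}),\qquad m_n=-\dE[R_n].
$$
By \eqref{drift}, $\dE|\wt z_k|^2\to0$. For $d=1$ we have $\dB=\{0\}$, and $m_n$ differs by a constant from the sequence in the statement.

\smallskip
\noindent\emph{Step 1: comparison.}
Let $z_k=Qx_k/\langle u,x_k\rangle$ if this vector is defined and belongs to $\dB$, and $z_k=0$ otherwise. By Theorem \ref{T1}, \eqref{lin} and \eqref{sumb}, almost surely on $\{\tau=\infty\}$ we have $z_k\to0$ and, for large $k$,
\begin{equation}\label{pert}
|z_k-F_k(z_{k-1})|\le C_2b_k,\qquad
\Bigl|\frac{\langle u,x_k\rangle}{\langle u,x_{k-1}\rangle}-g_k(z_{k-1})\Bigr|\le C_2b_k,
\end{equation}
with a deterministic constant $C_2$. Fix $k_1\ge k_0$, and let $\Omega_k\in\cF_k$ be the event that the first inequality holds at all times in $(k_1,k]$. By \eqref{contr}, the sequence $d_k=\dE[|z_k-\wt z_k|\mathbf 1_{\Omega_k}]$ satisfies
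$$
d_k\le(1-\kappa\gamma_k)d_{k-1}+C_2\dE[b_k].
$$
Hence $\sum\gamma_kd_{k-1}<\infty$ by \eqref{sumb}. The function $\log g_k$ is $2\gamma_k\|A_k\|$-Lipschitz, and $A_k$ is independent of $\cF_{k-1}$. Therefore
$$
\sum_k|\log g_k(z_{k-1})-\log g_k(\wt z_{k-1})|<\infty\qquad\text{a.s. on }\bigcap_k\Omega_k.
$$
As $k_1$ is arbitrary, the second inequality in \eqref{pert} shows that
\begin{equation}\label{bounded}
\log|x_n|-R_n\quad\text{is a.s. bounded on }\{\tau=\infty\}.
\end{equation}

\smallskip
\noindent\emph{Step 2: the predictable part of $R_n$.}
Let $h_k(z)=\dE[\log g_k(z)]$. Its gradient is $-\gamma_k\dE[Q\bar A_ku/g_k(z)]$, which is $O(\gamma_k^2)$ because $QHu=0$. By dominated convergence,
$$
-h_k(0)=\lambda\gamma_k+\frac12\dE[a^2]\gamma_k^2+o(\gamma_k^2).
$$
Since $\dE|\wt z_k|\to0$, this gives the announced expansion of $m_n$.

Put $R_n'=\sum_{k_0<k\le n}h_k(\wt z_{k-1})$. Replacing $\eps_j$ by an independent copy changes $\wt z_j$ by at most $C\gamma_j$ in $L^2$. By \eqref{contr}, it changes $R_n'$ in $L^2$ by at most
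$$
C\gamma_j\sum_{k>j}\gamma_k^2\prod_{j<i<k}(1-\kappa\gamma_i)\le C\gamma_j\sup_{k>j}\gamma_k .
$$
The Efron-Stein inequality \cite{Steele} bounds the variance of a function of independent variables by half the sum of the squares of these $L^2$ changes. Consequently, $\Var(R_n')=o(s_n)$.

\smallskip
\noindent\emph{Step 3: the martingale part of $R_n$.}
Write $\log g_k(\wt z_{k-1})=-\gamma_ka_k+\gamma_k\omega_k$. Then
$$
|\omega_k|\le C\|A_k\|\bigl(|\wt z_{k-1}|+\min(1,\gamma_k\|A_k\|)\bigr),
$$
so $\dE[\omega_k^2]\to0$. By Step 2 and the orthogonality of martingale differences,
$$
\frac1{\sqrt{s_n}}\Bigl(R_n+m_n+\sum_{k\le n}\gamma_k(a_k-\lambda)\Bigr)\longrightarrow0\qquad\text{in }L^2.
$$
The steps are bounded and $s_n\to\infty$. By Lindeberg's theorem, $s_n^{-1/2}\sum_{k\le n}\gamma_k(a_k-\lambda)$ converges in law to $\mathcal N(0,\Var a)$. Removing finitely many terms does not change this limit, so the convergence also holds conditionally on $\{\tau>j\}$ for each $j$. Letting $j\to\infty$, we see that it holds conditionally on $\{\tau=\infty\}$. Together with \eqref{bounded}, this proves \eqref{lognormal}. \qed

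\end{document}
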